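# A conservation law for sleep scheduling in multitask diffusion adaptation over reciprocal networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents in an asynchronous multitask network may stop adapting to save energy. We ask which agents should sleep, and how far the sleep pattern can move the steady-state mean-square deviation (MSD) of multitask diffusion LMS. We work to first order in the step-size, with white regressors, and with either single-node clusters or close tasks. Clusters may follow any schedule that is independent of the data and wakes each of them infinitely often. When the mean regularization weights between clusters are reciprocal (reversible), the shares with which the noise sources enter the error have a constant sum, and we determine exactly the polytope over which they range. The best and worst MSD follow in closed form. The best value is approached at all nodes at once by letting the *least* noisy clusters sleep the most. Without reciprocity the conservation law fails, and optimizing Bernoulli wake-up probabilities is NP-hard.**

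## I. Introduction

In a clustered multitask network, each group of agents estimates its own parameter vector and is tied to adjacent groups by a regularizer [1]. Nassif, Richard, Ferrari and Sayed [2], [3] analyzed the resulting diffusion LMS algorithm when agents and links turn off at random. Their expressions give the MSD once the statistics of these events are specified. Sleep, however, is often planned, and need not be memoryless. We therefore ask for the range of the MSD over *all* sleep schedules, and for the schedules at the ends of this range.

Existing results concern prescribed activation laws or other design variables. Single-task asynchronous networks are analyzed in [4]. In the single-task setting it is also known that silencing some agents [5], or sampling all agents less often [6], can reduce the MSD. For multitask networks, [7] derives the small step-size MSD under synchronous operation, and [8] optimizes the cooperation weights. To our knowledge, the extremes over schedules have not been determined.

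We show that, in reciprocal networks, a schedule can only exchange the noise of one cluster for that of another (Theorem 1). Sorting the clusters by a noise index then solves the scheduling problem (Corollary 1), and memoryless schedules already fill the relative interior of the achievable region (Theorem 2). Reciprocity cannot be dropped (Theorem 3).

We borrow two ideas. The first is the passage from conservation laws to polytopes and priority rules, which comes from queueing theory [9], [10]. The second is the analogy with particles coupled to heat baths, our index being the temperature. It is classical that mobilities do not affect the stationary law at a common temperature, and steady states with two temperatures and separated time scales are computed in [11]. The new point is that states of this separated kind bound the variances produced by every time-varying schedule.

**Notation.** Vectors and matrices are set in boldface, and inequalities between them are entrywise. The diagonal matrix built from $\boldsymbol q$ is $\boldsymbol D_q$. For a random vector, $|\boldsymbol u|_2\triangleq(\mathbb E\|\boldsymbol u\|^2)^{1/2}$. The letter $c$ stands for constants that do not depend on the step-size or the schedule, and that depend on the tasks only through a bound on their norms.

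## II. Multitask Diffusion Adaptation with Sleeping Clusters

Let $N$ nodes be partitioned into clusters $\mathcal C_j$, $j\in\Omega\triangleq\{1,\dots,Q\}$. Node $k\in\mathcal C_j$ observes $d_k(i)=\boldsymbol x_k^\top(i)\boldsymbol w_j^\star+z_k(i)$. We factor its step-size as $\mu_k(i)=\mu\,\chi_j(i)\,\gamma_k(i)$, where $\chi_j(i)\in\{0,1\}$ tells whether cluster $j$ is awake. The algorithm of [2] reads

$$
\begin{cases}
\boldsymbol\psi_k(i+1)=\boldsymbol w_k(i)+\mu\,\chi_j(i)\,\boldsymbol f_k(\boldsymbol w(i),i)\\
\boldsymbol w_k(i+1)=\sum_{\ell\in\mathcal C_j}a_{\ell k}(i)\,\boldsymbol\psi_\ell(i+1)
\end{cases}\tag{1}
$$

where, with regularization factors $\rho_{k\ell}(i)\in[0,1]$ and strength $\eta\ge0$,

$$
\boldsymbol f_k(\boldsymbol w,i)\triangleq\gamma_k(i)\Big[\boldsymbol x_k(i)\big(d_k(i)-\boldsymbol x_k^\top(i)\boldsymbol w_k\big)+\eta\sum_{\ell\notin\mathcal C_j}\rho_{k\ell}(i)(\boldsymbol w_\ell-\boldsymbol w_k)\Big].
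$$

As in [2], a sleeping node has a zero step-size, and its estimate remains available to its neighbors. We write $\bar{\boldsymbol f}_k(\boldsymbol w)$ for the mean of $\boldsymbol f_k(\boldsymbol w,i)$, and $\tilde{\boldsymbol f}_k\triangleq\boldsymbol f_k-\bar{\boldsymbol f}_k$. Bars denote means for the other variables as well.

*Assumption 1: (Data and links)* The variables $\boldsymbol x_k(i)$, $z_k(i)$, $\gamma_k(i)$, $\{\rho_{k\ell}(i)\}_\ell$, for $k=1,\dots,N$, and $\boldsymbol A(i)=[a_{\ell k}(i)]$ are mutually independent and i.i.d. over time. The regressors have zero mean, finite fourth moments and covariance $\sigma_{x,k}^2\boldsymbol I_L$, with $\sigma_{x,k}^2>0$. The noise has zero mean and variance $\sigma_{z,k}^2>0$. Each $\gamma_k(i)$ is nonnegative and bounded, with $\bar\gamma_k>0$. The matrix $\boldsymbol A(i)$ is left-stochastic, has a positive diagonal, and is block diagonal over the clusters. The blocks of $\overline{\boldsymbol A}$ are irreducible, and $\boldsymbol w(0)$ is deterministic. ■

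A *schedule* is any process $\boldsymbol\chi(i)$ that is independent of these variables and wakes every cluster infinitely often. It is *Bernoulli* with parameter $\boldsymbol q\in(0,1]^Q$ if the $\chi_j(i)$ are independent with means $q_j$. For single-node clusters, this is the on/off model simulated in [2].

Let $\boldsymbol\pi>0$ satisfy $\overline{\boldsymbol A}\boldsymbol\pi=\boldsymbol\pi$ and sum to one on each cluster. Since the diagonals are positive, a long enough product of the $\boldsymbol A(i)$ has positive blocks with positive probability. The largest Dobrushin coefficient of the blocks of a product of $t$ factors is submultiplicative, so its $|\cdot|_2$-norm is at most $c\lambda^t$ for some $\lambda<1$. Hence

$$
\boldsymbol\delta_t(i)\triangleq\boldsymbol A(i)\cdots\boldsymbol A(i+t-1)\big(\boldsymbol A(i+t)-\overline{\boldsymbol A}\big)\boldsymbol\pi \tag{2}
$$

satisfies $|\boldsymbol\delta_t(i)|_2\le c\lambda^t$. The vector $\boldsymbol\pi(i)\triangleq\boldsymbol\pi+\sum_{t\ge0}\boldsymbol\delta_t(i)$ is the usual absolute probability vector. It is a probability vector on each cluster, and $\boldsymbol\pi(i)=\boldsymbol A(i)\boldsymbol\pi(i+1)$.

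For clusters $j\ne m$, let

$$
r_j\triangleq\sum_{k\in\mathcal C_j}\pi_k\bar\gamma_k\sigma_{x,k}^2,\qquad 
b_{jm}\triangleq\eta\sum_{k\in\mathcal C_j}\sum_{\ell\in\mathcal C_m}\pi_k\bar\gamma_k\bar\rho_{k\ell}.
$$

Define the $Q\times Q$ matrix $\boldsymbol K$ by $K_{jm}=-b_{jm}$ and $K_{jj}=r_j+\sum_{m\ne j}b_{jm}$. The vectors $\boldsymbol w_j^o\triangleq\sum_m[\boldsymbol K^{-1}]_{jm}r_m\boldsymbol w_m^\star$ are convex combinations of the tasks. Assigning them to the nodes gives a vector $\boldsymbol w^o$ with $\sum_{k\in\mathcal C_j}\pi_k\bar{\boldsymbol f}_k(\boldsymbol w^o)=0$ for all $j$. This is the Nash equilibrium of [2] with local costs weighted by $\pi_k\bar\gamma_k$, and it does not depend on the schedule. The noise power of cluster $j$ is

$$
\nu_j\triangleq\sum_{k\in\mathcal C_j}\mathbb E\{\pi_k^2(i)\}\;\mathbb E\|\tilde{\boldsymbol f}_k(\boldsymbol w^o,i)\|^2>0 .
$$

## III. Stochastic Performance Analysis

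We shall show that the schedule enters the first-order MSD through the recursion

$$
\boldsymbol V(i+1)=\boldsymbol V(i)-\mu\,\mathcal L_{\chi(i)}(\boldsymbol V(i))+\mu\,\boldsymbol D_{\chi(i)}\boldsymbol D_\nu,\qquad \boldsymbol V(0)=0, \tag{3}
$$

where $\mathcal L_q(\boldsymbol V)\triangleq\boldsymbol D_q\boldsymbol K\boldsymbol V+\boldsymbol V\boldsymbol K^\top\boldsymbol D_q$. Throughout, $r\triangleq\min_jr_j$, $\kappa\triangleq\max_jK_{jj}$, and $2\mu\kappa\le1$.

### A. A comparison principle

Let $\theta\ge0$, and let $\boldsymbol q(i)\in[0,1]^Q$ satisfy $\sum_iq_j(i)=\infty$ for all $j$. Consider matrices or vectors obeying

$$
Y_{jm}(i+1)\le\big[\boldsymbol Y(i)-\mu\mathcal L_{q(i)}(\boldsymbol Y(i))\big]_{jm}+\mu r\theta\,\big(q_j(i)+q_m(i)\big), \tag{4}
$$

$$
\boldsymbol y(i+1)\le(\boldsymbol I-\mu\boldsymbol D_{q(i)}\boldsymbol K)\,\boldsymbol y(i)+\mu r\theta\,\boldsymbol q(i). \tag{5}
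$$

We argue as for chaotic relaxation [12]. Suppose that all entries of $\boldsymbol Y(i)$ are at most $M$, with $M\ge\theta$. Put $\xi(i)=\mu(q_j(i)K_{jj}+q_m(i)K_{mm})\in[0,1]$. Since $\boldsymbol K$ has nonpositive off-diagonal entries and row sums $r_j$, inequality (4) gives

$$
Y_{jm}(i+1)\le(1-\xi(i))\,Y_{jm}(i)+\xi(i)\Big[M-\frac r\kappa(M-\theta)\Big].
$$

The bound $M$ therefore persists. Moreover $\sum_i\xi(i)=\infty$, so the upper limit of every entry is at most the bracketed value. Repeating this step lowers the asymptotic bound to $\theta$. The same argument applies to (5), with $\xi(i)=\mu q_j(i)K_{jj}$.

*Lemma 1: (Comparison)* If (4) or (5) holds for $i<t$, no entry at time $t$ exceeds the larger of $\theta$ and the largest initial entry. If it holds for all large $i$, the upper limit of every entry is at most $\theta$. ■

Applying the lemma to the constant sequences $\pm\boldsymbol Y$ gives, for $\boldsymbol q>0$,

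$$
\max_{j,m}|Y_{jm}|\le\frac1r\max_{j,m}\frac{|[\mathcal L_q(\boldsymbol Y)]_{jm}|}{q_j+q_m}. \tag{6}
$$

Thus $\mathcal L_q(\boldsymbol V)=\boldsymbol D_q\boldsymbol D_\nu$ has a unique solution $\boldsymbol V_q$, which is symmetric, and is bounded and continuous in $\boldsymbol q$. Entrywise, this equation reads

$$
q_j[\boldsymbol K\boldsymbol V_q]_{jm}+q_m[\boldsymbol K\boldsymbol V_q]_{mj}=q_j\nu_j\,1_{\{j=m\}}. \tag{7}
$$

Under a Bernoulli schedule, taking expectations in (3) and using Lemma 1 yields $\mathbb E\boldsymbol V(i)\to\boldsymbol V_q$.

### B. Mean-square behavior under arbitrary schedules

We now relate (3) to the algorithm. We condition on the schedule and introduce

$$
\boldsymbol e_j(i)\triangleq\sum_{k\in\mathcal C_j}\pi_k(i)\boldsymbol w_k(i)-\boldsymbol w_j^o,\quad 
\Delta(i)\triangleq|\boldsymbol w(i)-\boldsymbol w^o|_2,\quad 
s\triangleq\max_{j,m}\|\boldsymbol w_j^\star-\boldsymbol w_m^\star\|.
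$$

Let $h(i)$ be the $|\cdot|_2$-norm of the largest distance between two estimates in the same cluster. The product $\boldsymbol A(t)\cdots\boldsymbol A(i-1)$ is independent of the updates $\boldsymbol f_k(\boldsymbol w(t),t)$, so unrolling (1) gives

$$
h(i)\le c\lambda^i\|\boldsymbol w(0)\|+c\mu\sum_{t<i}\lambda^{i-t}(1+\Delta(t)). \tag{8}
$$

From $\boldsymbol\pi(i)=\boldsymbol A(i)\boldsymbol\pi(i+1)$ we obtain the exact recursion

$$
\boldsymbol e_j(i+1)=\boldsymbol e_j(i)+\mu\chi_j(i)\Big[-\sum_mK_{jm}\boldsymbol e_m(i)+\sum_{n=1}^5\boldsymbol u_j^n(i)\Big], \tag{9}
$$

where, with $k$ running over $\mathcal C_j$,

$$
\begin{aligned}
\boldsymbol u_j^1(i)&=\textstyle\sum_k\pi_k(i)\,\tilde{\boldsymbol f}_k(\boldsymbol w^o,i),\\
\boldsymbol u_j^2(i)&=\textstyle\sum_k\pi_k(i)\,[\tilde{\boldsymbol f}_k(\boldsymbol w(i),i)-\tilde{\boldsymbol f}_k(\boldsymbol w^o,i)],\\
\boldsymbol u_j^3(i)&=\textstyle\sum_k(\pi_k(i)-\pi_k)\,\bar{\boldsymbol f}_k(\boldsymbol w^o),\\
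\boldsymbol u_j^4(i)&=\textstyle\sum_k(\pi_k(i)-\pi_k)\,[\bar{\boldsymbol f}_k(\boldsymbol w(i))-\bar{\boldsymbol f}_k(\boldsymbol w^o)],\\
\boldsymbol u_j^5(i)&=\textstyle\sum_k\pi_k\bar{\boldsymbol f}_k(\boldsymbol w(i))+\sum_mK_{jm}\boldsymbol e_m(i).
\end{aligned}
$$

Let $\boldsymbol e^n$ be the response of (9) to $\boldsymbol u^n$, the initial condition being assigned to $\boldsymbol e^5$.

The matrix $\boldsymbol I-\mu\boldsymbol D_{\chi(i)}\boldsymbol K$ is nonnegative with row sums at most one. If an input has $|\cdot|_2$-norm at most $U$, the norms of its response therefore satisfy (5) with $\theta=U/r$. If the input is also orthogonal over time, Jensen's inequality shows that the *squared* norms satisfy (5) with $\theta=\mu U^2/r$. We apply these two facts as follows.

1. Given the whole sequence $\{\boldsymbol A(t)\}$, the inputs $\boldsymbol u^1$ and $\boldsymbol u^2$ are martingale differences. Their norms are at most $c$ and $c\Delta(i)$.
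2. In $\boldsymbol u^3$ and $\boldsymbol u^4$ we expand $\boldsymbol\pi(i)-\boldsymbol\pi$ by (2). For fixed $t$, the resulting terms are orthogonal over $i$, because the centered factor $\boldsymbol A(i+t)-\overline{\boldsymbol A}$ is independent of the rest of the $i$-th term and of all earlier terms. Since $\boldsymbol\delta_t(i)$ is independent of $\boldsymbol w(i)$, their norms are at most $c\lambda^ts$ and $c\lambda^t\Delta(i)$. We then sum the responses over $t$.
3. The input $\boldsymbol u^5$ vanishes if each estimate is replaced by the $\boldsymbol\pi(i)$-average of its cluster. Its norm is thus at most $c\,h(i)$.

By (8) and the first part of Lemma 1,

$$
\max_{i\le t}\Delta(i)\le c_0+c\sqrt\mu\,\big(1+\max_{i\le t}\Delta(i)\big),
$$

where $c_0$ also depends on $\boldsymbol w(0)$. For small $\mu$, the sequence $\Delta(i)$ is therefore bounded uniformly over schedules. The second part of Lemma 1 gives the same inequality for $\limsup\Delta(i)$ without $c_0$, so that $\limsup\Delta(i)=O(\sqrt\mu)$.

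Asymptotically, it follows that $h$, $\boldsymbol e^2$, $\boldsymbol e^4$ and $\boldsymbol e^5$ are $O(\mu)$, that $\boldsymbol e^3$ is $O(\sqrt\mu\,s)$, and that $\boldsymbol e^1$ is $O(\sqrt\mu)$. Since $\boldsymbol e^1,\dots,\boldsymbol e^4$ have zero mean, the mean of $\boldsymbol w_k(i)-\boldsymbol w_j^o$ is $O(\mu)$. Its cross term with the bias $\boldsymbol w_j^o-\boldsymbol w_j^\star$ is then $O(\mu s)$. For single-node clusters, $h$, $\boldsymbol u^3$, $\boldsymbol u^4$ and $\boldsymbol u^5$ vanish, and this mean tends to zero.

Finally, the bounded matrix with entries $\mu^{-1}\mathbb E\{\boldsymbol e_j^{1\top}(i)\boldsymbol e_m^1(i)\}$ satisfies (3) up to a term whose $(j,m)$ entry is at most $c\mu^2\chi_j(i)\chi_m(i)$ in magnitude. By Lemma 1, it stays within $c\mu$ of $\boldsymbol V(i)$. All these bounds are uniform over schedules, so Fatou's lemma removes the conditioning.

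*Lemma 2: (First-order MSD)* Under Assumption 1, there is $\mu_0>0$ such that, for all $\mu\le\mu_0$, all schedules and all $k\in\mathcal C_j$,

$$
\limsup_{i\to\infty}\Big|\,\mathbb E\|\boldsymbol w_k(i)-\boldsymbol w_j^\star\|^2-\|\boldsymbol w_j^o-\boldsymbol w_j^\star\|^2-\mu\,\mathbb EV_{jj}(i)\Big|\le c\mu(\sqrt\mu+s). \tag{10}
$$

If every cluster is a single node, the term $s$ can be dropped. ■

The remainder is thus $O(\mu^{3/2})$ for single-node clusters with arbitrary tasks. It has the same order for arbitrary clusters when $s=O(\sqrt\mu)$, the regime in which the squared bias is at most of the order of the variance. The results below are exact statements about (3), and they transfer to the MSD through (10).

### C. The conservation law

We call the network *reciprocal* if there are numbers $p_j>0$ such that

$$
p_jb_{jm}=p_mb_{mj}\qquad\text{for all }j\ne m. \tag{11}
$$

This holds, for example, when $\bar\rho_{k\ell}$ is symmetric, $\overline{\boldsymbol A}$ is doubly stochastic and $\bar\gamma_k$ is constant on each cluster. It also holds for arbitrary weights when the clusters form a tree with two-way links. Only the mean weights are constrained, so a link may still fail in one direction.

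We assume (11) in this subsection and the next, and define the *noise index*

$$
\tau_j\triangleq p_j\nu_j/2 .
$$

For single-node clusters with symmetric $\bar\rho_{k\ell}$ and deterministic $\gamma_k$, the choice $p_k=1/\gamma_k$ gives $\tau_k=\frac L2\gamma_k\sigma_{x,k}^2\sigma_{z,k}^2+O(s^2)$.

For $S\subseteq\Omega$, let $\boldsymbol V^S(i)$ and $\boldsymbol V_q^S$ solve (3) and (7) with $\nu_j$ replaced by $\nu_j^S\triangleq(2/p_j)1_{\{j\in S\}}$. By linearity,

$$
\boldsymbol V(i)=\sum_n\tau_n\boldsymbol V^{\{n\}}(i),\qquad \boldsymbol V^S(i)=\sum_{n\in S}\boldsymbol V^{\{n\}}(i).
$$

We call $V_{jj}^{\{n\}}(i)$ the *share* of source $n$ in the error of cluster $j$.

The matrix $\boldsymbol D_p\boldsymbol K$ is symmetric. Let $\boldsymbol G_S$ be the inverse of its principal submatrix on $S$, padded with zeros, with $\boldsymbol G_\emptyset=0$. The Neumann series writes $[\boldsymbol G_S]_{jm}$ as a sum over the walks from $j$ to $m$ in the cluster graph that stay in $S$. The weight of each walk is positive and does not depend on $S$. In particular, $0\le\boldsymbol G_S\le\boldsymbol G_\Omega$.

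The entry $[\boldsymbol K\boldsymbol G_S]_{jm}$ equals $1_{\{j=m\}}/p_j$ if $j,m\in S$. It vanishes if $m\notin S$, and it is nonpositive if $j\notin S$ and $m\in S$. Because $\boldsymbol G_S$ is symmetric, we obtain

$$
\mathcal L_q(\boldsymbol G_S)=\boldsymbol D_q\boldsymbol D_{\nu^S}-\boldsymbol\Theta_q . \tag{12}
$$

Here $\boldsymbol\Theta_q\ge0$ is symmetric. Its $(j,m)$ entry is $q_j|[\boldsymbol K\boldsymbol G_S]_{jm}|$ when $j\notin S$ and $m\in S$, and it is zero when $j$ and $m$ are both inside or both outside $S$.

By (12), the matrix $\boldsymbol G_S-\boldsymbol V^S(i)$ satisfies (4) with $\theta=0$, whatever the schedule. For $S=\Omega$ we have $\boldsymbol\Theta_q=0$, so its negative satisfies (4) as well. Moreover, $\mathcal L_q(\boldsymbol V_q^S-\boldsymbol G_S)=\boldsymbol\Theta_q$. Lemma 1 and (6) now give our main result.

*Theorem 1: (Conservation law)* In a reciprocal network, every schedule satisfies

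$$
\lim_{i\to\infty}\boldsymbol V^\Omega(i)=\boldsymbol G_\Omega,\qquad \liminf_{i\to\infty}\boldsymbol V^S(i)\ge\boldsymbol G_S\quad\text{for all }S\subseteq\Omega. \tag{13}
$$

The bound for a proper nonempty $S$ becomes tight when $S$ is much more active than its complement:

$$
\max_{j,m}\big|[\boldsymbol V_q^S-\boldsymbol G_S]_{jm}\big|\le c\max_{j\notin S,\;m\in S}\frac{q_j}{q_m}. \tag{14}
$$

■

A group of clusters thus has its smallest share when it is the most active. Its fluctuations are then too fast for the other clusters to follow.

Number the clusters so that $\tau_1\ge\dots\ge\tau_Q$, and put $\tau_{Q+1}=0$ and $S_n=\{1,\dots,n\}$. Summation by parts gives $\boldsymbol V(i)=\sum_n(\tau_n-\tau_{n+1})\boldsymbol V^{S_n}(i)$, with nonnegative coefficients. We apply (13) and (14) first to the sets $S_n$, and then to their complements. Expectations may be taken because $\boldsymbol V^S(i)$ is bounded, by Lemma 1.

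*Corollary 1: (Index rule)* In a reciprocal network, for every schedule and every cluster $j$, all limit points of $\mathbb EV_{jj}(i)$ lie between

$$
V_j^{\min}\triangleq\sum_n(\tau_n-\tau_{n+1})[\boldsymbol G_{S_n}]_{jj}
\quad\text{and}\quad
V_j^{\max}\triangleq\sum_n(\tau_n-\tau_{n+1})[\boldsymbol G_\Omega-\boldsymbol G_{\Omega\setminus S_n}]_{jj}.
$$

As $\varepsilon\to0$, the Bernoulli schedule $q_n=\varepsilon^{n-1}$ is within $O(\varepsilon)$ of $V_j^{\min}$ for all $j$ simultaneously. The schedule $q_n=\varepsilon^{Q-n}$ is likewise within $O(\varepsilon)$ of $V_j^{\max}$. ■

Although the clusters are players in a game, they all prefer the same ordering. If the indices are equal, the two bounds coincide and the schedule has no first-order effect.

Furthermore, $[\boldsymbol G_{S_n}]_{jj}=0$ for $n<j$, so that

$$
V_j^{\min}\le\tau_j[\boldsymbol G_\Omega]_{jj}=\frac{\nu_j}2[\boldsymbol K^{-1}]_{jj}\le\frac{\nu_j}{2r_j}.
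$$

The last expression is the value for an isolated cluster with noise power $\nu_j$. In the limit of the index rule, no cluster has its variance raised by its neighbors, however noisy they are.

### D. The achievable region

We next show that the constraints (13) are the only ones. Assume that the cluster graph is connected, and fix weights $\alpha_j\ge0$, not all zero. The choice $\alpha_j=|\mathcal C_j|/N$ corresponds to the network MSD. Define

$$
y_n(i)\triangleq\sum_j\alpha_j\,\mathbb EV_{jj}^{\{n\}}(i),\qquad \phi(S)\triangleq\sum_j\alpha_j[\boldsymbol G_S]_{jj},
$$

and write $y(S)=\sum_{n\in S}y_n$. By (13), all limit points of $\boldsymbol y(i)$ belong to the polytope

$$
\mathcal Y\triangleq\{\boldsymbol y\in\mathbb R^Q:\ y(\Omega)=\phi(\Omega),\ \ y(S)\ge\phi(S)\ \text{for all }S\}.
$$

Let $\boldsymbol y_q\in\mathcal Y$ be the limit under the Bernoulli schedule $\boldsymbol q$.

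Take a proper nonempty set $S$. Every cluster lies on a closed walk that meets both $S$ and its complement, so $\phi(S)+\phi(\Omega\setminus S)<\phi(\Omega)$. By (14) applied to $\Omega\setminus S$, some $\boldsymbol y_q$ satisfies $y_q(S)>\phi(S)$. The average of these points over $S$ makes all the proper inequalities strict. The relative interior of $\mathcal Y$ therefore consists exactly of the points with this property.

Let $\boldsymbol y^\ast$ be such a point. For $\boldsymbol v\in[0,B]^Q$, put $q_j=e^{v_j-B}$ and $\boldsymbol F(\boldsymbol v)=\boldsymbol y_q-\boldsymbol y^\ast$. The entries of $\boldsymbol F$ sum to zero. By Brouwer's theorem, the map that sends $\boldsymbol v$ to the projection of $\boldsymbol v+\boldsymbol F(\boldsymbol v)$ onto $[0,B]^Q$ has a fixed point. At this point, $F_j\ge0$ whenever $v_j>0$, and $F_j\le0$ whenever $v_j<B$.

Suppose that $\boldsymbol F\ne0$ there. It then has entries of both signs, so one coordinate of $\boldsymbol v$ equals $B$ and another equals $0$. The sorted coordinates have a gap of length at least $B/Q$. Let $S$ collect the indices above this gap. Their coordinates are positive, and (14) gives

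$$
0\le\sum_{j\in S}F_j\le\phi(S)-y^\ast(S)+c\,e^{-B/Q}.
$$

For large $B$, the right-hand side is negative for every proper nonempty $S$. Hence $\boldsymbol F=0$.

*Theorem 2: (Achievable region)* In a connected reciprocal network, all limit points of the share vector $\boldsymbol y(i)$ lie in $\mathcal Y$, whatever the schedule. Every point in the relative interior of $\mathcal Y$ is attained by a Bernoulli schedule. ■

Bursts, periodic patterns and coordination among clusters thus add nothing to the closure of the region reached by independent coin flips.

### E. Non-reciprocal networks

We now drop (11) and ask whether some positive noise profile $\boldsymbol\nu$ can still make the diagonal of $\boldsymbol V_q$ independent of $\boldsymbol q$. Suppose that it does, let $\boldsymbol Z=\boldsymbol K^{-1}$, and fix $j\ne m$. Take $q_m=\varepsilon^2$, $q_j=\varepsilon$, and $q_n=1$ otherwise. Let $\boldsymbol V$ be a limit point of $\boldsymbol V_q$ as $\varepsilon\to0$.

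By (7), the diagonal of $\boldsymbol K\boldsymbol V$ is $\boldsymbol\nu/2$. Its column $m$ has no other nonzero entry. Its column $j$ has at most one, which lies in row $m$ and which we call $t$. Therefore, for all $n$,

$$
V_{nm}=Z_{nm}\nu_m/2,\qquad V_{nj}=Z_{nj}\nu_j/2+tZ_{nm}.
$$

Since $m$ is arbitrary, the first relation identifies the constant diagonal as $V_{nn}=Z_{nn}\nu_n/2$. The second then gives $tZ_{jm}=0$.

If $Z_{jm}\ne0$, it follows that $t=0$, and $V_{jm}=V_{mj}$ yields $Z_{jm}\nu_m=Z_{mj}\nu_j$. The same identity follows by exchanging $j$ and $m$ if $Z_{mj}\ne0$, and it is trivial if both entries vanish. So $\boldsymbol Z\boldsymbol D_\nu$ and its inverse $\boldsymbol D_\nu^{-1}\boldsymbol K$ are symmetric. This is (11) with equal indices. The converse is contained in Corollary 1.

We turn to the complexity of scheduling. Computing the minimum size $f$ of a feedback arc set in a digraph is NP-hard [13]. By subdividing arcs, we may exclude loops and 2-cycles. Let $\boldsymbol W$ be the adjacency matrix of such a digraph on $Q$ vertices, and let $\epsilon=1/(4Q^4)$. Take single-node clusters with a common task and

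$$
\gamma_k=1,\quad \eta=Q\epsilon,\quad\rho_{k\ell}=W_{k\ell}/Q,\quad\sigma_{x,k}^2=1-\epsilon\textstyle\sum_\ell W_{k\ell},\quad \sigma_{z,k}^2=2/(L\sigma_{x,k}^2).
$$

Then $\boldsymbol K=\boldsymbol I-\epsilon\boldsymbol W$ and $\nu_k=2$. Equation (7) becomes $\boldsymbol V_q=\boldsymbol I+\epsilon\,\mathcal T(\boldsymbol V_q)$, where

$$
[\mathcal T(\boldsymbol V)]_{jm}=\frac{q_j[\boldsymbol W\boldsymbol V]_{jm}+q_m[\boldsymbol W\boldsymbol V]_{mj}}{q_j+q_m}.
$$

The map $\mathcal T$ preserves nonnegativity and multiplies the largest entry by at most $Q$. Expanding in $\epsilon$, and using $W_{jj}=W_{jm}W_{mj}=0$, we find

$$
0\le\mathrm{tr}(\boldsymbol V_q)-Q-\epsilon^2\sum_{j,m}W_{jm}\frac{q_j}{q_j+q_m}\le\frac{Q(\epsilon Q)^3}{1-\epsilon Q}\le\frac{\epsilon^2}3. \tag{15}
$$

Let $T_j$ be independent exponential variables with rates $q_j$. The sum in (15) is the expected number of arcs $j\to m$ with $T_j<T_m$. These arcs meet every cycle, so the sum is at least $f$.

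Conversely, delete a minimum feedback arc set. Let $q_j$ increase geometrically along a topological order of the remaining digraph, with a ratio tending to infinity. The sum then tends to a value of at most $f$. Consequently $f$ is the integer part of $\epsilon^{-2}(\inf_q\mathrm{tr}(\boldsymbol V_q)-Q)$.

*Theorem 3: (Role of reciprocity)* The diagonal of $\boldsymbol V_q$ is independent of $\boldsymbol q$ if, and only if, the network is reciprocal with equal indices. For general networks with rational parameters, deciding whether $\inf_q\mathrm{tr}(\boldsymbol V_q)$ is below a given rational number is NP-hard. This holds even for single-node clusters with a common task and equal noise powers $\nu_k$. ■

## IV. Illustrative Examples

Both examples use single-node clusters with a common task and $\gamma_k=\sigma_{x,k}^2=1$. All values are computed from (3) and (7).

*1) Two agents.* Let $\eta=9$, $\rho_{12}=\rho_{21}=1$ and $\boldsymbol\nu=(20,2)$, so that $\boldsymbol\tau=(10,1)$. Solving (7) gives

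$$
\tfrac12\mathrm{tr}(\boldsymbol V_q)=\frac{11}{20}+\frac{81}{190}\cdot\frac{q_1+10q_2}{q_1+q_2}.
$$

| Schedule | Average variance divided by $\mu$ |
|---|---|
| Infimum over all schedules | 0.98 |
| Accurate agent 90% idle | 1.33 |
| No idle agent | 2.89 |
| Noisy agent 90% idle | 4.46 |
| Supremum over all schedules | 4.81 |

The two 90% idle schedules use the same average number of updates and have the same mean convergence rate. They differ by 5.3 dB in steady state. The simulations in [2] suggest that a cluster learns better as its success probabilities grow. This does not hold in general for the steady state, since here the MSD of the accurate agent increases with its own wake-up probability.

*2) A directed ring.* Let $Q\ge3$ identical agents have $\nu_j=2$, so that $V_{jj}=1$ without cooperation. Let agent $j$ listen only to agent $j-1$ (mod $Q$), with weight one and $\eta>0$. We show that Bernoulli schedules no longer cover what other schedules can do.

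Consider first any Bernoulli schedule. As the solution of a stable Lyapunov equation, $\boldsymbol V_q$ is the Gram matrix of some vectors $\boldsymbol g_j$, and $\|\boldsymbol g_j\|\le1$ by (6). Summing the relations $[\boldsymbol K\boldsymbol V_q]_{jj}=1$ gives

$$
\mathrm{tr}(\boldsymbol V_q)+\frac\eta2\sum_j\|\boldsymbol g_j-\boldsymbol g_{j-1}\|^2=Q.
$$

Any two of these vectors are thus within $Q\sqrt{2/\eta}$ of each other.

Next, divide (7) by $q_jq_m$ and sum over $j$ and $m$. The columns of $\boldsymbol K$ sum to one, so $\sum_mq_m^{-1}\sum_j[\boldsymbol V_q]_{jm}=\sum_mq_m^{-1}$. Some entry of $\boldsymbol V_q$ is therefore at most $1/Q$, and

$$
[\boldsymbol V_q]_{jj}\le\frac1Q+2Q\sqrt{2/\eta}\qquad\text{for all }j\text{ and all }\boldsymbol q.
$$

Now wake the agents one at a time in cyclic order, each for $T$ iterations, and put $\beta=\eta/(1+\eta)$. During the slot of agent $j$, the entry $V_{j-1,j-1}$ is frozen, and (3) drives

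$$
V_{j,j-1}\to\beta V_{j-1,j-1},\qquad V_{jj}\to1-\beta+\beta^2V_{j-1,j-1}.
$$

All entries are bounded by one, so the error at the end of a slot vanishes uniformly as $T\to\infty$. The contraction $v\mapsto1-\beta+\beta^2v$ has the fixed point $1/(1+\beta)>1/2$. For large $T$, every sleeping agent thus eventually has $V_{jj}(i)>1/2$.

For large $\eta$, every Bernoulli schedule on this ring yields a cooperation gain of at least nearly $Q$. Taking turns reduces the gain to less than two at all agents except, possibly, the one that is awake. On the undirected ring of identical agents, Corollary 1 shows that the same schedule has no first-order effect.

## V. Conclusion

We determined how sleep schedules affect the first-order steady-state MSD of multitask diffusion LMS, for white regressors and for single-node clusters or close tasks. In reciprocal networks, the noise shares obey a conservation law and range over an explicit polytope. The best schedules order the activity of the clusters by their noise indices. In non-reciprocal networks, the temporal pattern can matter and the best wake-up probabilities are NP-hard to find.

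Several questions remain open. Rare wake-ups slow down convergence, so it would be useful to optimize the schedule under a constraint on the convergence rate. Regressors with non-commuting covariance matrices, and schedules driven by the data, fall outside the comparison argument used here.
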